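# Crossing Shortcuts: Which Residual Topologies Have No Saddle Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

The placement of residual connections can change the convergence rate of a deep linear network exponentially, yet the usual layouts all leave saddle points in the loss. This paper asks which layouts remove every saddle. Two crossing identity shortcuts suffice at every depth of at least three, and crossing is necessary. The same pair makes every critical point of a nonlinear network at least as good as the best linear predictor. When all shortcuts start at the input or end at the output, a five-state automaton recognizes exactly the saddle-free layouts. For arbitrary shortcuts, being saddle-free at every width is undecidable, whatever nonzero coefficients the shortcuts carry. Finally, no layout makes gradient flow succeed from every initialization.

## 1 Introduction

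Residual connections are a standard ingredient of deep networks [2], and their success is often attributed to a better loss landscape [3]. Deep linear neural networks (LNNs) allow this explanation to be tested exactly. For the conventional cascade of shortcuts, the effect is modest. Replacing each weight $W_k$ by $W_k+I$ translates the landscape, so every saddle point survives at a new location.

Zhang, Li, He and Giannakis [1] proposed treating the layout of shortcuts, called the *residual topology*, as a design variable. In a $K$-layer LNN, they showed that a shortcut over the first layer can leave gradient flow sublinear. A shortcut over the first $K-1$ layers instead gives linear convergence from small initializations. Their method, ANCRe, learns a weighted mixture of all shortcuts.

That analysis concerns trajectories starting near the origin, and even the fast layout has saddles farther out. This prompts a global question.

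> *Among the $2^{K(K+1)/2}$ residual topologies, does any remove all saddle points? If so, which ones?*

Our contributions are as follows.

- **Two crossing shortcuts remove all saddles.** They yield a gradient inequality on the whole parameter space, independent of depth and width. Every topology without a crossing has saddles. Saddles "at infinity" cannot be avoided by any saddle-free topology.
- **Input and output shortcuts are classified completely.** The criterion is a five-state automaton, and it does not depend on the width or the coefficients.
- **General topologies admit no effective classification.** Saddle-freeness at all widths is undecidable, and at each fixed width it is coNP-hard.
- **Learning the topology does not remove the saddles.** At width at least two, ANCRe on LNNs is saddle-free exactly at depth three.

## 2 Related work

**Landscapes of linear networks.** Plain LNNs have no spurious local minima under standard assumptions, but they do have saddles [4, 5]. Trager, Kohn and Bruna [8] trace spurious critical points to singularities of the map from weights to predictors, and we adopt this viewpoint. Orhan and Pitkow [7] argue that shortcuts keep training away from singularities. The closest landscape result is due to Hardt and Ma [6]: cascaded LNNs have no suboptimal critical point in the region where all residual weights have spectral norm below one. Convergence guarantees for residual LNNs include those under small initialization [1], and those under conditions on conserved quantities with an a priori norm bound [9]. Our landscape statements hold at all weights and for all targets.

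**Comparison with linear predictors.** Shamir [10] showed that local minima of a nonlinear residual unit are no worse than the best linear predictor; see [11, 12] for extensions. Saddles above that level remain in his model, and his algorithmic guarantee uses a separate trainable linear path. We borrow his device of testing the gradient along a chosen direction. With crossing shortcuts, it covers all critical points.

**Hardness.** Training on given data is known to be $\exists\mathbb R$-complete [13]. In our problem, the input is only a wiring diagram. We rely on the undecidability theorem of Bridson and Wilton [14]. The passage from groups to subspaces is the classical von Staudt construction, and the resulting undecidability for subspace equations is due to Herrmann, Tsukamoto and Ziegler [15]. The new step realizes such equations as saddles of a residual network. Polynomials that have no critical point but fail to be fibrations go back to Broughton [16].

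**Notation.** $\|\cdot\|$ is the Frobenius norm, also for tuples of matrices, and $\operatorname{im}$ is the column space. Lowercase letters replace capitals at width one.

## 3 Crossing matters: a case study

### 3.1 Linear networks with arbitrary shortcuts

Fix a depth $K\ge2$ and weights $W=(W_1,\dots,W_K)$ in $\mathbb R^{d\times d}$. Node $0$ is the input, and node $k$ is the output of layer $k$. Nodes $1,\dots,K-1$ are *inner*.

A topology $S$ is a set of shortcuts $i{:}j$ with $0\le i<j\le K$. Each carries a fixed real coefficient $p_{ij}\ne0$, and $p_{ij}=0$ outside $S$. Identity shortcuts have $p_{ij}=1$. The forward and backward signals are $H_0=B_K=I$ and

$$
H_j=W_jH_{j-1}+\sum_{i<j}p_{ij}H_i,\qquad B_i=B_{i+1}W_{i+1}+\sum_{j>i}p_{ij}B_j. \tag{1}
$$

As in [1], whitened regression reduces to the loss $L=\frac12\|E\|^2$, where $E=H_K-A$ and $A$ is the target. Gradient flow (GF) is $\dot W=-\nabla L$, with

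$$
\nabla_{W_k}L=B_k^\top EH_{k-1}^\top .
$$

A *saddle* is a critical point that is not a local minimizer. The network is *saddle-free at width $d$* if no target produces a saddle. Call $(W,G)$ a *singular pair* if

$$
G\ne0\qquad\text{and}\qquad H_{k-1}GB_k=0\quad(k=1,\dots,K). \tag{2}
$$

Equivalently, $G\neq0$ and $W$ is a critical point of $\operatorname{tr}(GH_K)$.

**Proposition 3.1.** *At each width, the following are equivalent.*

1. *The network is saddle-free.*
2. *There is no singular pair.*
3. *For every target, every critical point has zero loss.*
4. *For every target, the loss tends to zero at a linear rate along every bounded GF trajectory.*

Two reductions will be used freely. First, a shortcut $(k-1){:}k$ only translates $W_k$, and $0{:}K$ only translates $A$. Neither affects saddle-freeness, and we call all other shortcuts *long*. Second, padding $W$ and $G$ with zero blocks preserves (2). Saddles therefore persist as the width grows.

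**Case Study 3.2.** Let $K=3$ and $d=1$. The fast topology $\{0{:}2\}$ of [1] computes $w_3(w_2w_1+1)$. Its gradient vanishes when $w_3=0$ and $w_2w_1=-1$. Adding $1{:}3$ gives

$$
h_3=w_3w_2w_1+w_3+w_1,\qquad \nabla h_3=(1+w_3w_2,\; w_3w_1,\; 1+w_2w_1).
$$

If the middle entry vanishes, another entry equals one. All saddles have disappeared.

### 3.2 Landscape and convergence analysis

Shortcuts $i{:}j$ and $i'{:}j'$ *cross* if $i<i'<j<j'$. A shortcut $i{:}j$ *passes over* node $m$ if $i<m<j$. All proofs are in Appendix A.

**Theorem 3.3 (Crossing is necessary).** *If no long shortcut passes over some inner node, the network has a saddle at every width. This happens whenever $S$ contains no crossing pair.*

This covers plain networks, cascaded blocks of any length, and nested U-shaped layouts.

**Theorem 3.4 (One crossing suffices).** *Let $K\ge3$. Suppose that $S$ contains $0{:}2$ and $1{:}K$, and that every other shortcut starts at a node $i\ge3$. Then the network is saddle-free at every width.*

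*If $p_{02}=p_{1K}=1$ and $\rho=(\|W_2\|^2+\|W_3\|^2)^{1/2}$, then for all weights and targets,*

$$
\|\nabla L\|^2\ge\frac{2L}{1+\rho^4}. \tag{3}
$$

*From any initialization, either GF converges to a global minimizer at a linear rate, or $\rho(t)\to\infty$. If $\vartheta:=\|E(0)\|+\arctan\rho(0)<\pi/2$, the first alternative holds and*

$$
L(t)\le L(0)\,e^{-2t\cos^4\vartheta}.
$$

In particular, two extra shortcuts make the standard cascaded LNN saddle-free. Sublinear convergence to a finite point, the slow regime in [1], then becomes impossible.

For identity shortcuts $S=\{0{:}2,1{:}K\}$ and $K\ge4$, linear convergence from small initialization holds for every target. Indeed, the trajectory from zero has $W_1=(1-e^{-t})A$ and all other weights zero. It enters the open region $\|E\|+\arctan\rho<\pi/2$, and so do all trajectories starting nearby.

The mechanism survives when the layers after the third are nonlinear.

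**Theorem 3.5 (Nonlinear networks).** *Let*

$$
f(x)=W_K\,g_\theta\big(W_3(W_2W_1x+x)\big)+W_1x,
$$

*where $g$ is differentiable and the matrices have any compatible sizes. For any inputs $x_1,\dots,x_N$ and differentiable convex losses $\ell_n$, every critical point of $\sum_n\ell_n(f(x_n))$ has value at most $\inf_V\sum_n\ell_n(Vx_n)$.*

It is natural to seek a better topology that also excludes the divergent alternative in Theorem 3.4. None exists.

**Theorem 3.6 (No topology succeeds everywhere).** *For every LNN (1) with $K\ge2$ and $d\ge2$, there are a target and an initialization for which $L(t)\not\to0$.*

Along GF, $\|W(t)\|^2=O(1+t)$ by Lemma A.3. An inequality $\|\nabla L\|^2\ge cL/(1+\|W\|^2)$ would therefore force $L(t)\to0$. So, for $d\geq2$, no topology improves the quartic denominator in (3) to a quadratic one.

## 4 Recognizing saddle-free topologies

### 4.1 Input and output shortcuts

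Call $S$ a *hub topology* if each shortcut starts at node $0$ or ends at node $K$. Encode it by a word with one letter for each inner node $k$:

- $\mathtt n$ if neither $0{:}k$ nor $k{:}K$ is present;
- $\mathtt i$ if only $0{:}k$ is present;
- $\mathtt o$ if only $k{:}K$ is present;
- $\mathtt b$ if both are present.

Start the following automaton in state $\mathsf F$, and read the letters for $k=1,\dots,K-1$.

| State | $\mathtt n$ | $\mathtt i$ | $\mathtt o$ | $\mathtt b$ |
|---|---|---|---|---|
| $\mathsf F$ | $\mathsf U$ | $\mathsf U$ | $\mathsf R$ | $\mathsf R$ |
| $\mathsf R$ | $\mathsf R$ | $\bot$ | $\mathsf N$ | $\mathsf F$ |
| $\mathsf N$ | $\mathsf N$ | $\mathsf F$ | $\mathsf N$ | $\mathsf F$ |
| $\mathsf U$ | $\mathsf U$ | $\mathsf U$ | $\mathsf N$ | $\mathsf U$ |
| $\bot$ | $\bot$ | $\bot$ | $\bot$ | $\bot$ |

**Theorem 4.1 (Classification).** *If the final state is $\mathsf F$ or $\bot$, the hub topology is saddle-free at every width. Otherwise it has a saddle at every width. Both statements hold for all nonzero coefficients.*

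**Corollary 4.2.**

1. *For $K\ge3$, exactly $2K-5$ pairs of long shortcuts are saddle-free. They are $\{0{:}b,\ a{:}K\}$ with $1\le a<b\le K-1$, where $a=1$ or $b=K-1$.*
2. *The topology with all input and output shortcuts is saddle-free if and only if $K$ is odd.*
3. *A uniformly random hub topology has a saddle with probability at most $(255/256)^{\lfloor(K-1)/4\rfloor}$.*

Parts 1 and 2 show that adding shortcuts can create saddles.

### 4.2 Arbitrary shortcuts

A *subspace system* is a finite list of equations between expressions built by sums and intersections from unknown subspaces, the zero subspace, and the whole space. It is *solvable in dimension $r$* if some subspaces of $\mathbb R^r$ satisfy it. Shortcuts between inner nodes can encode every such system.

**Theorem 4.3 (Universality).** *From a subspace system $\Sigma$, one can construct in polynomial time a topology $S_\Sigma$ with the following property. For every $d$ and every choice of nonzero coefficients, $S_\Sigma$ has a saddle at width $d$ if and only if $\Sigma$ is solvable in some dimension $r\in\{1,\dots,d\}$.*

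For example, three pairwise complementary subspaces exist exactly in even dimensions. The corresponding topology is saddle-free at width one and has a saddle at width two.

**Theorem 4.4 (Undecidability).** *Consider topologies with identity shortcuts.*

1. *No algorithm decides whether a topology is saddle-free at every width.*
2. *Among topologies that have a saddle at some width, the least such width has no computable bound in terms of $K$.*
3. *For each fixed $d$, deciding saddle-freeness at width $d$ is coNP-hard.*

The behavior of $S_\Sigma$ does not depend on its coefficients, so perturbing them does not remove the difficulty. By Proposition 3.1, it is equally undecidable whether all bounded GF trajectories, at all widths and targets, reach zero loss at a linear rate.

### 4.3 Application to learned topologies

ANCRe with ingoing normalization uses all shortcuts, with

$$
p_{ij}=\frac{e^{c_{ij}/\tau}}{\sum_{l<j}e^{c_{lj}/\tau}},
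$$

and trains $c$ together with $W$.

**Theorem 4.5 (Landscape of ANCRe).** *Let $K,d\ge2$. The joint loss $L(W,c)$ is saddle-free if and only if $K=3$. At every other depth, some target has a saddle with uniform coefficients $p_{ij}=1/j$.*

This statement concerns the global landscape. It is compatible with the fast convergence from small initialization observed in [1].

## 5 Conclusion and outlook

Residual topology can remove every saddle of a deep linear network, and two crossing shortcuts are the minimum needed. The saddle-free layouts have an exact description for input and output shortcuts, but no effective description in general.

The main limitation concerns dynamics. Theorem 3.6 shows that some trajectories must fail, and we have not determined the size of that set. For nonlinear networks, our guarantee is only relative to linear predictors, and its practical value has not been tested. A further question is whether saddle-freeness becomes decidable when shortcut lengths are bounded.

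## A Missing proofs

Three auxiliary lemmas are collected in Section A.9.

### A.1 Proof of Proposition 3.1

A critical point with positive loss gives the singular pair $(W,E^\top)$. Conversely, a singular pair gives such a critical point for $A=H_K-G^\top$. By Lemma A.2, these critical points are exactly the saddles. Hence statements 1–3 are equivalent.

Stationary trajectories are bounded, so 4 implies 3. If 2 holds, compactness gives, on each bounded set of weights, a constant $c>0$ such that

$$
\sum_k\|H_{k-1}GB_k\|^2\ge c\|G\|^2\qquad\text{for all }G.
$$

Thus $\dot L\le-2cL$ along a bounded trajectory, which proves 4. ∎

### A.2 Proof of Theorem 3.3

It suffices to treat $d=1$. Suppose that no long shortcut passes over the inner node $m$. Every input-output path other than $0{:}K$ then visits $m$, so

$$
h_K-p_{0K}=b_m(w_{m+1},\dots,w_K)\,h_m(w_1,\dots,w_m).
$$

Each factor is nonconstant and affine in each variable, so each has a real zero. The factors use disjoint variables. At a common zero, $\nabla h_K=0$.

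Now suppose that $S$ has no crossing. Let $m$ be the largest $j<K$ with $0{:}j\in S$, or let $m=1$ if there is none. A long shortcut $i{:}j$ passing over $m$ cannot have $i=0$, by maximality. Hence $0<i<m<j$. Then $m\geq2$, so $0{:}m\in S$, and the two shortcuts cross. This is a contradiction. ∎

### A.3 Proof of Theorem 3.4

Write $p=p_{02}$ and $q=p_{1K}$. Then

$$
H_K=B_3W_3(W_2W_1+pI)+qW_1,
$$

where $B_3$ does not depend on $W_1,W_2,W_3$. Given a matrix $V$, consider the direction

$$
\Delta_1=V,\qquad \Delta_2=p^{-1}W_2VW_2,\qquad \Delta_3=-p^{-1}W_3W_2V, \tag{4}
$$

with all other components zero. The derivative of $W_3(W_2W_1+pI)$ in this direction is

$$
W_3W_2V+p^{-1}W_3W_2VW_2W_1-p^{-1}W_3W_2V(W_2W_1+pI)=0. \tag{5}
$$

The derivative of $H_K$ is therefore $qV$. Taking $V=E$ gives $\langle\nabla L,\Delta\rangle=q\|E\|^2$, so every critical point has zero loss.

Let $p=q=1$. Then

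$$
\|\Delta\|^2\le\big(1+\|W_2\|^4+\|W_3\|^2\|W_2\|^2\big)\|E\|^2\le(1+\rho^4)\|E\|^2,
$$

and Cauchy–Schwarz yields (3).

For the dynamics, assume $E(0)\ne0$, since otherwise the flow is stationary. By uniqueness of solutions, $E(t)\ne0$ for all $t$. Inequality (3) gives

$$
\frac{d}{dt}\|E\|=-\frac{\|\nabla L\|^2}{\|E\|}\le-\frac{\|\nabla L\|}{1+\rho^2}. \tag{6}
$$

The function $\rho(t)$ is locally Lipschitz, with $|\dot\rho|\le\|\nabla L\|$ almost everywhere. Consequently, $\|E\|+\arctan\rho$ is nonincreasing.

If $\vartheta<\pi/2$, then $\rho(t)\le\tan\vartheta$ for all $t$. Now (3) gives $\dot L\le-2L\cos^4\vartheta$. By (6), the trajectory has finite length, so it converges to a global minimizer.

Finally, suppose that $\rho(t)\not\to\infty$. Choose $R$ and $t_n\to\infty$ with $\rho(t_n)\le R$. Lemma A.3 gives $\rho\le R+\sqrt{L(0)}$ on each interval $[t_n,t_n+1]$. Hence $\int_0^\infty(1+\rho^4)^{-1}dt=\infty$, and (3) implies $L(t)\to0$. For large $n$, we get $\|E(t_n)\|+\arctan\rho(t_n)<\pi/2$. The preceding paragraph applies from time $t_n$. ∎

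### A.4 Proof of Theorem 3.6

Suppose that $L(t)\to0$ for every target and initialization.

**Step 1: complex weights.** Put

$$
J(x+iy)=\begin{pmatrix}x&-y\\y&x\end{pmatrix},
$$

so that $J(z)^\top=J(\bar z)$. Take $W_k=J(w_k)\oplus0$. Then $H_K=J(f(w))\oplus f(0)I_{d-2}$, where $f:\mathbb C^K\to\mathbb C$ is the scalar network polynomial.

For the target $J(a)\oplus f(0)I_{d-2}$, GF preserves this form of the weights and reads

$$
\dot w=(a-f(w))\,\overline{\nabla f(w)}.
$$

By assumption, $f(w(t))\to a$ for all $a$ and $w(0)$. In particular, $\nabla f$ never vanishes. Set $\xi=\overline{\nabla f}/|\nabla f|^2$.

**Step 2: a product decomposition.** Given $w$ and $z\ne0$, run the flow from $w$ with $a=f(w)+2z$. Since $\frac d{dt}(a-f)=-|\nabla f|^2(a-f)$, we have $a-f=(2-s(t))z$, where $s$ increases from $0$ toward $2$. In the parameter $s$, the trajectory solves $dw/ds=z\xi(w)$.

The time-one map $\phi(z,w)$ of this equation thus exists for all $z$ and $w$, including $z=0$. It is jointly continuous and satisfies

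$$
f(\phi(z,w))=f(w)+z,\qquad \phi(-z,\phi(z,w))=w.
$$

With $Z=f^{-1}(0)$, the map $\phi:\mathbb C\times Z\to\mathbb C^K$ is a homeomorphism. Its inverse is $w\mapsto(f(w),\phi(-f(w),w))$. Hence $Z$ is contractible, and $\{f\ne0\}\cong(\mathbb C\setminus\{0\})\times Z$ has the homotopy type of a circle. Since $K\ge2$, its $K$-th homology vanishes.

**Step 3: a nonzero period.** The polynomial $f$ is affine in each variable, and $w_1\cdots w_K$ has coefficient one. Thus $f=w_1\cdots w_K(1+\varepsilon)$, where $\varepsilon$ is a polynomial in the $1/w_k$ with no constant term.

On a sufficiently large torus $T=\{|w_1|=\dots=|w_K|=R\}$, we have $|\varepsilon|<1/2$. Expanding $(1+\varepsilon)^{-1}$ and integrating termwise gives

$$
\int_T\frac{dw_1\wedge\dots\wedge dw_K}{f}=(2\pi i)^K\ne0.
$$

The integrand is a closed form on $\{f\ne0\}$. So $T$ is not null-homologous there, contradicting Step 2. ∎

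### A.5 Proof of Theorem 4.1 and Corollary 4.2

Write $\alpha_k=p_{0k}$ and $\beta_k=p_{kK}$. At an inner node,

$$
H_k=W_kH_{k-1}+\alpha_kI,\qquad B_k=B_{k+1}W_{k+1}+\beta_kI. \tag{7}
$$

**Step 1: final states $\mathsf F$ and $\bot$ exclude saddles.** Suppose that $(W,G)$ is singular. Lemma A.1 gives

$$
\alpha_kGB_k=\beta_kH_kG. \tag{8}
$$

We claim that the state after $k-1$ letters is not $\bot$ and has the following meaning.

- $\mathsf F$: $H_{k-1}G$ is a nonzero multiple of $G$. By (2), this implies $GB_k=0$.
- $\mathsf R$: $\operatorname{im}(GB_k)=\operatorname{im}G$. By (2), this implies $H_{k-1}G=0$.
- $\mathsf N$: $H_{k-1}G=0$.
- $\mathsf U$: no assertion.

The claim holds for $k=1$. For the induction step, transitions into $\mathsf U$ need no proof. The others are checked as follows.

In state $\mathsf F$ with $\beta_k\ne0$, (7) gives $GB_{k+1}W_{k+1}=-\beta_kG$. This establishes $\mathsf R$.

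In states $\mathsf R$ and $\mathsf N$, (7) gives $H_kG=\alpha_kG$. This justifies all their transitions into $\mathsf F$ and $\mathsf N$.

In state $\mathsf R$ with letter $\mathtt n$, the identity $GB_k=GB_{k+1}W_{k+1}$ preserves $\mathsf R$. With letter $\mathtt i$, (8) would give $GB_k=0$, so this case cannot occur.

In state $\mathsf U$ with letter $\mathtt o$, (8) gives $H_kG=0$. This proves the claim.

Since $GB_K=G\ne0$, the final state cannot be $\mathsf F$ either.

**Step 2: constructing scalar singular pairs.** Assign each layer $k$ one of three types:

$$
+:\ h_{k-1}\ne0=b_k,\qquad -:\ h_{k-1}=0\ne b_k,\qquad 0:\ h_{k-1}=b_k=0.
$$

Call the step from layer $k$ to layer $k+1$ *legal* if both conditions below hold.

- If layer $k$ is not $+$, then layer $k+1$ is $+$ exactly when $\alpha_k\ne0$.
- If layer $k+1$ is not $-$, then layer $k$ is $-$ exactly when $\beta_k\ne0$.

Every legal sequence that starts with $+$ and ends with $-$ is realized by some weights. To see this, set $h_0=b_K=1$ and choose values at each inner node as follows.

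- If layer $k$ is not $+$, put $h_k=\alpha_k$. Otherwise put $h_k=1$ or $0$, according to whether layer $k+1$ is $+$ or not.
- If layer $k+1$ is not $-$, put $b_k=\beta_k$. Otherwise put $b_k=1$ or $0$, according to whether layer $k$ is $-$ or not.

By legality, these values have the prescribed types. Take

$$
w_k=\begin{cases}(h_k-\alpha_k)/h_{k-1}&\text{for type }+,\\ (b_{k-1}-\beta_{k-1})/b_k&\text{for type }-,\\ 0&\text{for type }0.\end{cases}
$$

Then (7) holds at every inner node, and $h_{k-1}b_k=0$ for all $k$. So $(w,1)$ is singular.

**Step 3: all other final states give saddles.** The legal steps are:

| Letter | Legal pairs of types |
|---|---|
| $\mathtt n$ | $(+,+),(+,0),(+,-),(0,0),(0,-),(-,-)$ |
| $\mathtt i$ | $(+,+),(+,0),(+,-),(0,+)$ |
| $\mathtt o$ | $(+,-),(0,-),(-,-),(-,0)$ |
| $\mathtt b$ | $(+,-),(-,+)$ |

Associate the sets $\{+\}$, $\{-\}$, $\{0,-\}$, $\{+,-\}$ with $\mathsf F,\mathsf R,\mathsf N,\mathsf U$, respectively. Compare the two tables. In every transition not ending in $\bot$, each type in the new set is reached legally from a type in the old set.

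The sets for $\mathsf R,\mathsf N,\mathsf U$ all contain $-$. For these final states, Step 2 gives a singular pair at width one, and hence at every width. ∎

**Proof of Corollary 4.2.** For part 1, Theorem 3.3 requires long shortcuts over nodes $1$ and $K-1$. The pair is therefore $\{0{:}b,a{:}K\}$. A shortcut must also pass over node $b$, which forces $a<b$. The word is

$$
\mathtt n^{a-1}\,\mathtt o\,\mathtt n^{b-a-1}\,\mathtt i\,\mathtt n^{K-1-b}.
$$

If $a=1$, the final state is $\bot$. If $a>1$, it is $\mathsf F$ when $b=K-1$ and $\mathsf U$ otherwise.

For part 2, the word $\mathtt b^{K-1}$ alternates between $\mathsf F$ and $\mathsf R$. For part 3, the block $\mathtt{oioi}$ sends every state to $\bot$. Disjoint blocks of four letters equal it independently, each with probability $1/256$. ∎

### A.6 Proof of Theorem 4.3

We first encode $\Sigma$ by a matrix polynomial with Lagrange multipliers, and then embed that polynomial in a single chain of layers.

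**Step 1: normal form.** Introduce an unknown for every subexpression. The system becomes a list of constraints of the forms

$$
\text{(S)}\quad U_c\subseteq\sum_{a\in C}U_a,\qquad\qquad \text{(I)}\quad U_c\supseteq\bigcap_{a\in C}U_a,
$$

with $|C|\in\{1,2\}$. We allow a special index $c=*$, where $U_*$ means the whole space in (S) and zero in (I). Plain inclusions are the case $|C|=1$. Each equation $U_c=U_a+U_b$ or $U_c=U_a\cap U_b$ becomes three constraints.

Give each unknown $U_a$ a new partner $U_{\bar a}$, and require their sum to be the whole space and their intersection to be zero. This does not affect solvability. Every unknown now belongs to such a pair.

**Step 2: a polynomial.** Build a directed acyclic graph with terminals $\mathrm{in}$ and $\mathrm{out}$. Every other vertex is a *gate*, which carries its own $d\times d$ matrix variable. The edges are as follows.

- For each unknown $a$, add $\mathrm{in}\to X_a\to M_a\to Y_a\to\mathrm{out}$.
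- For each constraint $\pi$ of type (I), add $X_c\to\Lambda_\pi\to\mathrm{out}$. Also add $X_a\to R_{\pi a}\to\Lambda_\pi$ for $a\in C$.
- For each constraint $\sigma$ of type (S), add $\mathrm{in}\to\Lambda_\sigma\to Y_c$. Also add $\Lambda_\sigma\to R_{\sigma a}\to Y_a$ for $a\in C$.

As vertices, $X_*$ and $Y_*$ mean $\mathrm{in}$ and $\mathrm{out}$. As matrices, both mean $I$.

Give the edges arbitrary nonzero coefficients. Let $P$ be the weighted sum of the matrix products along all paths from $\mathrm{in}$ to $\mathrm{out}$, with later gates on the left. Then

$$
P=\sum_a\gamma Y_aM_aX_a+\sum_\pi\Lambda_\pi\Big(\gamma X_c+\sum_{a\in C}\gamma R_{\pi a}X_a\Big)+\sum_\sigma\Big(\gamma Y_c+\sum_{a\in C}\gamma Y_aR_{\sigma a}\Big)\Lambda_\sigma .
$$

Here each occurrence of $\gamma$ denotes its own nonzero constant, and $(c,C)$ depends on the constraint.

*Claim: $\operatorname{tr}(GP)$ has a critical point for some $G\ne0$ if and only if $\Sigma$ is solvable in some dimension $1\le r\le d$.*

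The derivatives with respect to the multipliers $M_a,\Lambda_\pi,\Lambda_\sigma$ vanish exactly when

$$
X_aGY_a=0,\qquad \Big(\gamma X_c+\sum_{a\in C}\gamma R_{\pi a}X_a\Big)G=0,\qquad G\Big(\gamma Y_c+\sum_{a\in C}\gamma Y_aR_{\sigma a}\Big)=0. \tag{9}
$$

Suppose that (9) holds with $G\neq0$. Put

$$
\mathcal V=\operatorname{im}G,\qquad U_a=\operatorname{im}(GY_a),\qquad U_a'=\mathcal V\cap\ker X_a .
$$

The first equation gives $U_a\subseteq U_a'$. The second shows that the $U'_a$ satisfy all constraints (I). The third shows that the $U_a$ satisfy all constraints (S) inside $\mathcal V$. For partners, it follows that

$$
\dim\mathcal V\le\dim U_a+\dim U_{\bar a}\le\dim U'_a+\dim U'_{\bar a}\le\dim\mathcal V.
$$

Hence $U_a=U'_a$ for every $a$, and these subspaces solve $\Sigma$ in $\mathcal V$.

Conversely, take a solution inside a nonzero subspace $\mathcal V\subseteq\mathbb R^d$. Let $G$ and $Y_a$ be the orthogonal projections onto $\mathcal V$ and $U_a$, and put $X_a=G-Y_a$. Then $X_aGY_a=0$.

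Constraint (I) gives $\ker(X_cG)\supseteq\bigcap_{a\in C}\ker(X_aG)$. So $X_cG$ is a sum of left multiples of the $X_aG$. Similarly, (S) makes $GY_c$ a sum of right multiples of the $GY_a$. The matrices $R$ can therefore be chosen to satisfy (9), absorbing the constants $\gamma$.

Set all multipliers to zero. Every monomial of $P$ contains a multiplier, so all remaining derivatives vanish. This proves the claim.

**Step 3: the topology.** Number the gates $e=1,\dots,m$ in topological order, and let $K=5m+2$. Gate $e$ receives the five nodes

$$
(z_e,s_e,u_e,v_e,t_e)=(5e-4,\ 5e-3,\ 5e-2,\ 5e-1,\ 5e).
$$

Also put $z_{m+1}=5m+1$. The topology $S_\Sigma$ consists of:

- the shortcuts $s_e{:}K$ and $0{:}t_e$ for every gate $e$;
- the shortcut $v_e{:}u_{e'}$ for every edge $e\to e'$, where $v_{\mathrm{in}}=0$ and $u_{\mathrm{out}}=K$.

The construction takes polynomial time. Given any nonzero shortcut coefficients, use those of the second family as the edge coefficients in Step 2.

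The weight $W_{v_e}$, which joins $u_e$ to $v_e$, is the variable of gate $e$. Call all other weights *idle*. Let $\widehat H$ and $\widehat B$ be the signals when the idle weights are set to zero. Then

$$
\widehat H_K=P,\qquad \widehat H_{z_e}=\widehat B_{z_e}=\widehat H_{s_e}=\widehat B_{t_e}=0. \tag{10}
$$

The transposed gradient of $\operatorname{tr}(GP)$ with respect to gate $e$ is $\widehat H_{u_e}G\widehat B_{v_e}$.

**Step 4: critical points of $\operatorname{tr}(GP)$ give singular pairs.** Set the idle weights to zero. Condition (2) holds at the gate layers by criticality. Every idle layer starts at a node of kind $z$ or $s$, or ends at a node of kind $z$ or $t$. Condition (2) holds there by (10).

**Step 5: idle weights create no additional solutions.** Let $(W,G)$ be any singular pair of $S_\Sigma$.

Node $s_e$ has no incoming shortcut, and its only outgoing shortcut ends at $K$. Lemma A.1 gives $H_{s_e}G=0$. Node $t_e$ has no outgoing shortcut, and its only incoming shortcut starts at $0$. The same lemma gives $GB_{t_e}=0$.

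Consequently, (1) reduces to

$$
\begin{aligned}
H_{u_e}G&=\sum_{e'\to e}p_{v_{e'}u_e}H_{v_{e'}}G,& H_{v_e}G&=W_{v_e}H_{u_e}G,\\
GB_{v_e}&=\sum_{e\to e'}p_{v_eu_{e'}}GB_{u_{e'}},& GB_{u_e}&=GB_{v_e}W_{v_e}.
\end{aligned}
$$

These recursions contain no idle weight, and the hatted signals satisfy them too. Induction in each direction gives $H_{u_e}G=\widehat H_{u_e}G$ and $GB_{v_e}=G\widehat B_{v_e}$. Therefore

$$
\widehat H_{u_e}G\widehat B_{v_e}=H_{u_e}GB_{v_e}=0 .
$$

The gate weights thus form a critical point of $\operatorname{tr}(GP)$. Together with Step 4, the claim in Step 2, and Proposition 3.1, this proves the theorem. ∎

### A.7 Proof of Theorem 4.4

We use two published results.

- **Bridson–Wilton [14].** No algorithm decides, from a finite presentation, whether a group has a nontrivial finite quotient.
- **Malcev [17].** Every finitely generated subgroup of $GL_n(\mathbb R)$ is residually finite. That is, each nonidentity element survives in some finite quotient.

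**Part 1.** A finitely presented group $\Gamma$ has a nontrivial finite quotient if and only if it acts linearly on a nonzero finite-dimensional real space with no nonzero fixed vector. In one direction, use the sum-zero subspace of the regular representation of the quotient. In the other, apply Malcev's theorem to the nontrivial image.

Add generators for the identity, for inverses, and for prefixes of relators. We may then assume that $\Gamma$ has generators $g_1,\dots,g_n$ and only relations of the form $g_ig_j=g_k$. Include $g_1g_j=g_j$ and $g_jg_1=g_j$ for all $j$.

Take unknown subspaces $Q_1,Q_2,Q_3$ and $U_j^{ab}$, for $ab\in\{12,23,13\}$ and $1\le j\le n$. Impose

$$
Q_1\oplus Q_2\oplus Q_3=\mathbb R^r,\qquad U_j^{ab}\oplus Q_a=U_j^{ab}\oplus Q_b=Q_a+Q_b,
$$

$$
U_k^{13}\subseteq U_j^{12}+U_i^{23}\quad\text{for each relation }g_ig_j=g_k,\qquad\quad \bigcap_jU_j^{12}=0 .
$$

Direct sums and inclusions are expressible by equations in $+$ and $\cap$, so this is a subspace system.

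The first line says that $U_j^{ab}=\{v-T_j^{ab}v:v\in Q_a\}$ for isomorphisms $T_j^{ab}:Q_a\to Q_b$. In particular, $\dim Q_1=r/3>0$. Comparing components shows that each inclusion is equivalent to $T_k^{13}=T_i^{23}T_j^{12}$.

Put $T_j=(T_1^{12})^{-1}T_j^{12}\in GL(Q_1)$. The relations involving $g_1$ give

$$
T_j^{13}=T_1^{23}T_1^{12}T_j=T_j^{23}T_1^{12}.
$$

Each general inclusion therefore becomes $T_k=T_iT_j$. The final equation says that the $T_j$ have no common nonzero fixed vector. Conversely, any such representation on a space $Q$ gives a solution in $Q^3$, with $T_j^{ab}=T_j$.

The system is thus solvable in some positive dimension exactly when $\Gamma$ has a nontrivial finite quotient. Theorem 4.3 and the Bridson–Wilton theorem give part 1.

**Part 2.** For a given topology and width, the solvability of (2) is decidable by Tarski's procedure for real polynomial systems. A computable bound on the first width with a saddle would therefore contradict part 1.

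**Part 3.** Given a 3-CNF formula, introduce complementary subspaces $U_i^+,U_i^-$ for the two literals of each variable. For every pair $i,j$, require

$$
\sum_{\epsilon,\delta\in\{+,-\}}\big(U_i^\epsilon\cap U_j^\delta\big)=\mathbb R^r.
$$

For every clause, require its three literal subspaces to sum to $\mathbb R^r$. A satisfying assignment gives a solution with $r=1$.

Conversely, take a solution with $r\ge1$. The displayed equations make the projections onto $U_i^+$ along $U_i^-$ commute. They have a common eigenbasis, and each literal subspace is spanned by a subset of it. Fix one basis vector, and declare a literal true when its subspace contains that vector. This assignment satisfies every clause.

By Theorem 4.3, the resulting topology is saddle-free at width $d$ exactly when the formula is unsatisfiable. ∎

### A.8 Proof of Theorem 4.5

For $K=3$, the only long shortcuts are $0{:}2$ and $1{:}3$, and softmax keeps both coefficients positive. A joint critical point is critical in $W$, so it has zero loss by Theorem 3.4.

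For the other depths, take $c=0$, so that $p_{ij}=1/j$. We first find a scalar singular pair.

If $K=2$, the choice $w_1=-1$ and $w_2=-1/2$ gives $h_1=b_1=0$.

If $K\ge4$, set $w_1=-2$ and $w_k=0$ for $k\notin\{1,4\}$. Then $h_0+h_1=0$, so $h_j=0$ for all $j\ge2$. Moreover, $b_4>0$, so $w_4$ can be chosen to give $b_3$ any value. Choose it so that $\sum_{j\ge3}b_j/j=0$. Then $b_2=b_1=0$, and $h_{k-1}b_k=0$ for all $k$.

Now take $W_k=w_kI$. Since $d\ge2$, the target can be chosen so that $E\ne0$ and $\operatorname{tr}E=0$. All weight gradients vanish, and

$$
\frac{\partial L}{\partial p_{ij}}=\langle E,B_jH_i\rangle=b_jh_i\operatorname{tr}E=0.
$$

Thus $(W,0)$ is a joint critical point with positive loss. By Lemma A.2, it is not a local minimizer even in $W$ alone. ∎

### A.9 Additional auxiliary lemmas

**Lemma A.1.** *For a singular pair and any inner node $k$,*

$$
\sum_{i<k}p_{ik}H_iGB_k=\sum_{j>k}p_{kj}H_kGB_j .
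$$

*Proof.* Expand $H_kGB_k$ once using the forward recursion and once using the backward recursion. The terms $W_kH_{k-1}GB_k$ and $H_kGB_{k+1}W_{k+1}$ vanish by (2). ∎

The next lemma adapts the loss-preserving perturbation argument of [5].

**Lemma A.2.** *Every local minimizer of $L$ has zero loss.*

*Proof.* Suppose that $G=E^\top$ has rank $r\ge1$ at a local minimizer. For $k=K,\dots,1$, we find a local minimizer with the same forward signals and with $\operatorname{rank}(GB_k)=r$. The case $k=K$ is immediate.

Given such a point for $k$, criticality implies $H_{k-1}G=0$. If $k=1$, this contradicts $G\ne0$.

If $k>1$, the left null space of $H_{k-1}$ has dimension at least $r$. Choose $D\in\mathbb R^{r\times d}$ of rank $r$ with $DH_{k-1}=0$. Choose $C\in\mathbb R^{d\times r}$ with $\operatorname{rank}(GB_kC)=r$.

Replacing $W_k$ by $W_k+\epsilon CD$ preserves all forward signals. For small $\epsilon$, the new point is therefore still a local minimizer. The matrix $GB_{k-1}$ becomes $GB_{k-1}+\epsilon GB_kCD$, which has rank $r$ for all but finitely many $\epsilon$. This completes the induction and yields the contradiction at $k=1$. ∎

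**Lemma A.3.** *GF exists for all $t\ge0$, and $\|W(t)-W(s)\|\le\sqrt{|t-s|\,L(0)}$.*

*Proof.* Since $\dot L=-\|\dot W\|^2$, the integral of $\|\dot W\|^2$ is at most $L(0)$. Cauchy–Schwarz gives the bound, which also excludes blow-up in finite time. ∎

### A.10 Extension to nonlinear networks: proof of Theorem 3.5

At a critical point, write $e_n=\nabla\ell_n(f(x_n))$. Let $V$ be any matrix of the same size as $W_1$.

Identity (5) holds for rectangular matrices. Along direction (4) with $p=1$, the input of $g_\theta$ therefore has zero derivative, and the derivative of $f(x)$ is $Vx$. Criticality gives

$$
\sum_n\langle e_n,Vx_n\rangle=0\qquad\text{for every }V. \tag{11}
$$

Differentiating along the direction that scales $W_K$ gives $\sum_n\langle e_n,f(x_n)-W_1x_n\rangle=0$. Adding (11) with $V=W_1$ yields $\sum_n\langle e_n,f(x_n)\rangle=0$.

By convexity, for every $V$,

$$
\sum_n\ell_n(Vx_n)\ge\sum_n\ell_n(f(x_n))+\sum_n\langle e_n,Vx_n-f(x_n)\rangle=\sum_n\ell_n(f(x_n)).
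$$

Taking the infimum over $V$ completes the proof. ∎
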